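\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{A Short Proof of the Error Bound for Randomized SVD with Dynamic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short and elementary proof is given for the error bound of Feng, Yu, Xie and Tang on the randomized SVD with dynamically shifted power iteration. The error is evaluated on a single vector, which reduces the bound to one inequality on the null space of a Gaussian matrix. That inequality is proved with one Gaussian test vector. Neither a structural matrix inequality nor an estimate for the extreme singular values of random matrices is needed. The resulting bound is smaller than the original one and holds with higher probability. An appendix treats the boundary case without oversampling, which the original argument does not cover.
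\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many tasks in data analysis require the leading singular triplets of a large matrix $\bA$. The randomized singular value decomposition (SVD) obtains them from an orthonormal matrix $\bQ$, which is built by multiplying $\bA$ with a Gaussian matrix and applying power iterations \cite{rst,hmt}. The dashSVD algorithm of Feng, Yu, Xie and Tang \cite{fyxt} accelerates these iterations with shifts that are updated during the run. Its main guarantee, Theorem~1 of \cite{fyxt}, is a probabilistic bound on the spectral norm $\|\bQ\bQ\tp\bA-\bA\|$.

However, the proof of this guarantee is long and depends on substantial outside results. It imports an approximation lemma from \cite{rst}, constructs an auxiliary matrix, and estimates a $3\times3$ block matrix. It then controls three Gaussian blocks with two tail bounds, both derived from the joint eigenvalue density of a Wishart matrix.

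In this work, we prove the theorem, with its constants and its failure probability, without these tools. The contributions are the following.
\begin{itemize}
\item The matrix estimates are replaced with a scalar computation. The vector on which the error is attained yields a null vector of the Gaussian matrix, and the bound is read off from its coordinates.
\item The three random matrix estimates are replaced with one event. We bound its probability directly, from three calculus facts about Gaussian vectors.
\item The conclusion is stronger. The sum in the original bound becomes a maximum, two of the three terms in the failure probability disappear, and the third becomes smaller.
\end{itemize}

As in \cite{fyxt}, the analysis is in exact arithmetic. Section~\ref{sec:pre} gives the Gaussian facts, the algorithm and the statement to be proved. Section~\ref{sec:proof} contains the proof, Section~\ref{sec:comp} compares it with the existing arguments, and Section~\ref{sec:con} concludes. The case without oversampling is in the Appendix.

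\subsection{Related Work}

The proof in \cite{fyxt} adapts that of Rokhlin, Szlam and Tygert \cite{rst}, and uses the tail bounds of Goldstine and von Neumann \cite{gvn} and of Chen and Dongarra \cite{cd}. Che et al.\ later carried the same construction over to the Tucker decomposition \cite{che}. The other standard approach starts from a structural bound such as Theorem~9.1 of Halko, Martinsson and Tropp \cite{hmt}; see \cite{gu,tw} for subspace iteration and polynomial filters, and \cite{ekn} for a recent survey. Wang and Townsend analyze the related subspace angle with tools from multivariate statistics \cite{wt}.

Both of our ingredients have precedents. Measuring an error on the kernel of a Gaussian matrix is the viewpoint of Hinrichs et al.\ \cite{hknpu}, whose upper bounds use extreme singular values. Our condition (\ref{eq:nsp}) is a weighted form of the null space property in compressed sensing \cite{cdd}. Bounding the norm of an inverse with a random test vector is an idea of Sankar, Spielman and Teng \cite{sst}. B\"urgisser and Cucker extended it to pseudoinverses \cite[Section~3.1]{bc}, and the proof of our Proposition~\ref{prop:prob} is modeled on theirs. The difference is that we test a whole weighted quotient of two Gaussian matrices, so its numerator and denominator never have to be bounded separately.

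\section{Preliminary}\label{sec:pre}

Throughout, $\bA\in\mathbb{R}^{m\times n}$ with $m\ge n$ has the economic SVD $\bA=\mb{U\Sigma V}\tp$, with singular values $\sigma_1\ge\dots\ge\sigma_n$ and left singular vectors $\mb{u}_1,\dots,\mb{u}_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A scalar, vector or matrix is called \emph{Gaussian} if its entries are independent $N(0,1)$ variables.

\subsection{Basics of Gaussian Vectors}

The following estimates are standard. We include their proofs.

\begin{lemma}\label{lem:gauss}
Suppose $d\ge3$ is an integer, $\varepsilon>0$, and $\bD$ is an invertible diagonal matrix. If $g\in\mathbb{R}$, $\mb{r}\in\mathbb{R}^d$ and $\by$ are Gaussian, then
\begin{align}
\PP(|g|\ge\sqrt d)&\ge(\pi d)^{-1/2}e^{-d/2},\label{eq:tail}\\
\PP(\|\mb{r}\|<\varepsilon)&\le(\pi d)^{-1/2}(e\varepsilon^2/d)^{d/2},\label{eq:ball}\\
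\EE\|\bD\by\|^d&\le\big(\|\bD\|_F^2+(d-2)\|\bD\|^2\big)^{d/2}.\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
(1+1/d)\int_{\sqrt d}^\infty e^{-t^2/2}\,\mathrm{d}t
\ge\int_{\sqrt d}^\infty(1+t^{-2})e^{-t^2/2}\,\mathrm{d}t=d^{-1/2}e^{-d/2}.
\]
Since $1+1/d<\sqrt2$, this gives (\ref{eq:tail}).

The density of $\mb{r}$ is at most $(2\pi)^{-d/2}$, and the ball of radius $\varepsilon$ has volume $\pi^{d/2}\varepsilon^d/\Gamma(d/2+1)$. So Stirling's inequality $\Gamma(d/2+1)\ge\sqrt{\pi d}\,(d/(2e))^{d/2}$ gives (\ref{eq:ball}).

Finally, apply the integration by parts $\EE[y_iF]=\EE[\partial_iF]$ to $F=D_{ii}^2y_i\|\bD\by\|^{d-2}$ and sum over $i$:
\begin{align*}
\EE\|\bD\by\|^d
&=\EE\big[\|\bD\|_F^2\|\bD\by\|^{d-2}+(d-2)\|\bD^2\by\|^2\|\bD\by\|^{d-4}\big]\\
&\le\big(\|\bD\|_F^2+(d-2)\|\bD\|^2\big)\,\EE\|\bD\by\|^{d-2}.
\end{align*}
Jensen's inequality $\EE\|\bD\by\|^{d-2}\le(\EE\|\bD\by\|^d)^{1-2/d}$ now gives (\ref{eq:moment}).
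\end{proof}

\subsection{Randomized SVD with Dynamic Shifts and Its Error Bound}

Algorithm~\ref{alg} is the part of Algorithm~2 in \cite{fyxt} that produces $\bQ$. For a matrix with $l$ columns, $\mathrm{orth}(\cdot)$ returns $l$ orthonormal columns whose span contains its range, as the QR factorization and the economic SVD both do. Its smallest singular value is denoted by $\sigma_l(\cdot)$.

\begin{algorithm}[ht]
\caption{Power iteration with dynamic shifts \cite{fyxt}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bA\in\mathbb{R}^{m\times n}$, rank $k$, oversampling $s$, number of iterations $p$
\ENSURE $\bQ\in\mathbb{R}^{m\times l}$, where $l=k+s$
\STATE Draw a Gaussian $\mb{\Omega}\in\mathbb{R}^{n\times l}$, and set $\bQ_0=\mathrm{orth}(\bA\mb{\Omega})$, $\alpha_1=0$
\FOR{$c=1,\dots,p$}
\STATE $\bQ_c=\mathrm{orth}(\bB_c\bQ_{c-1})$, where $\bB_c=\bA\bA\tp-\alpha_c\mb{I}$
\STATE $\alpha_{c+1}=\max\{\alpha_c,\ (\alpha_c+\sigma_l(\bB_c\bQ_{c-1}))/2\}$
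\ENDFOR
\STATE $\bQ=\bQ_p$
\end{algorithmic}
\end{algorithm}

From now on, we assume $l\le n-k$ and fix an integer $1\le j<k$, as in \cite{fyxt}. Put
\[
d=l-j+1,\qquad f(t)=\prod_{c=1}^p(t-\alpha_c),\qquad
\rho_i=\frac{f(\sigma_i^2)}{f(\sigma_j^2)},
\]
and, for $\theta>0$ and $\gamma>1$,
\[
\psi(\theta)=\frac1{\sqrt{2\pi d}}\Big(\frac{e}{d\theta}\Big)^{d},\qquad
\eta_N(\gamma)=\frac1{4\gamma(\gamma^2-1)\sqrt{\pi N}}\Big(\frac{2\gamma^2}{e^{\gamma^2-1}}\Big)^{N}.
\]

\begin{theorem}[Feng, Yu, Xie and Tang]\label{thm:main}
Suppose $\beta,\gamma>1$ and $\phi=\psi(\beta)+\eta_{n-k}(\gamma)+\eta_l(\gamma)\le1$. With probability at least $1-\phi$,
\begin{equation}\label{eq:main}
\|\bQ\bQ\tp\bA-\bA\|\le
2\sqrt{\big(2l^2\beta^2\gamma^2\rho_{j+1}^2+1\big)\sigma_{j+1}^2
+\big(2l(n-k)\beta^2\gamma^2\rho_{k+1}^2+1\big)\sigma_{k+1}^2}.
\end{equation}
\end{theorem}

\begin{remark}
The ratios $\rho_i$ presuppose $\sigma_j>0$, which we assume. (If $\sigma_j=0$, all shifts vanish and the error is almost surely zero.) The proof in \cite{fyxt} also presupposes $s\ge1$, because it deduces $|f(\sigma_i^2)|\le f(\sigma_{k+1}^2)$ for $i>k$ from $\alpha_c\le\sigma_l^2/2$. Section~\ref{sec:proof} proves the theorem for every $s\ge1$. Appendix~\ref{sec:app} shows that it remains true for $s=0$.
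\end{remark}

\section{The Error Bound via Null Vectors}\label{sec:proof}

We first reduce the error bound to a property of the Gaussian matrix $\bG=\mb{V}\tp\mb{\Omega}\in\mathbb{R}^{n\times l}$. We then estimate the probability of this property.

\subsection{Reduction to the Null Space}

We need only one fact about the shifts. It was observed in \cite{fyxt}, and we prove it directly.

\begin{proposition}\label{prop:shift}
Every shift satisfies $0\le\alpha_c\le\sigma_l^2/2$. Consequently, $f(\sigma_j^2)>0$ and
\begin{equation}\label{eq:mono}
|f(\sigma_i^2)|\le f(\sigma_a^2)\qquad\text{whenever } a\le l \text{ and } a\le i.
\end{equation}
\end{proposition}

\begin{proof}
Suppose $0\le\alpha_c\le\sigma_l^2/2$, as is true for $c=1$. The $l$-dimensional space $\range(\bQ_{c-1})$ contains a unit vector $\bx$ orthogonal to $\mb{u}_1,\dots,\mb{u}_{l-1}$. On the orthogonal complement of these vectors, the eigenvalues of $\bB_c$ lie in $[-\alpha_c,\sigma_l^2-\alpha_c]$. Hence $\sigma_l(\bB_c\bQ_{c-1})\le\|\bB_c\bx\|\le\sigma_l^2-\alpha_c$, and so $0\le\alpha_{c+1}\le\sigma_l^2/2$. The other claims hold factor by factor, since $\sigma_j^2-\alpha_c\ge\sigma_j^2/2$ and $|\sigma_i^2-\alpha_c|\le\max\{\alpha_c,\sigma_a^2-\alpha_c\}=\sigma_a^2-\alpha_c$.
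\end{proof}

Define the weights $w_i=l$ for $j<i\le k$, and $w_i=n-k$ for $k<i\le n$. We say that $\bG$ has \emph{property} $\mathcal N(\tau)$ if
\begin{equation}\label{eq:nsp}
\sum_{i\le j}v_i^2\le\tau\sum_{i>j}w_iv_i^2
\qquad\text{for every }\bv\in\mathbb{R}^n\text{ with }\bv\tp\bG=\mb0.
\end{equation}
This property does not involve the shifts, so their dependence on $\mb{\Omega}$ causes no difficulty.

\begin{proposition}\label{prop:det}
If $\bG$ has property $\mathcal N(\tau)$, then
\begin{equation}\label{eq:det}
\|\bQ\bQ\tp\bA-\bA\|^2\le\max_{i>j}\,(\tau w_i\rho_i^2+1)\sigma_i^2.
\end{equation}
\end{proposition}

\begin{proof}
The error $\|\bA\tp(\mb I-\bQ\bQ\tp)\|$ equals $\|\bA\tp\bz\|$ for some unit vector $\bz\perp\range(\bQ)$. With $z_i=\mb{u}_i\tp\bz$, its square is $\sum_i\sigma_i^2z_i^2$. The columns of $f(\bA\bA\tp)\bA\mb{\Omega}=\mb{U\Sigma}f(\mb{\Sigma}^2)\bG$ lie in $\range(\bQ)$. Therefore the vector with entries $v_i=\sigma_if(\sigma_i^2)z_i$ satisfies $\bv\tp\bG=\mb0$. By (\ref{eq:mono}) and (\ref{eq:nsp}),
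\[
\sum_{i\le j}\sigma_i^2z_i^2
\le\frac1{f(\sigma_j^2)^2}\sum_{i\le j}v_i^2
\le\tau\sum_{i>j}w_i\rho_i^2\sigma_i^2z_i^2.
\]
Add $\sum_{i>j}\sigma_i^2z_i^2$ to both sides and use $\sum_iz_i^2\le1$.
\end{proof}

\subsection{Probability Estimate with One Test Vector}

\begin{proposition}\label{prop:prob}
Suppose $s\ge1$ and $\theta>0$. Then $\bG$ has property $\mathcal N(8l\theta^2)$ with probability at least $1-\psi(\theta)$.
\end{proposition}

\begin{proof}
Put $\tau=8l\theta^2$, and note that $3\le d\le l$. Let $\bG_1$ consist of the first $j$ rows of $\bG$ and $\bG_2$ of the others, and split $\bv$ in the same way. Almost surely the pseudoinverse of $\bG_1$ satisfies $\bG_1\bG_1^\dagger=\mb I$. Set
\[
\bD=\operatorname{diag}(w_i^{-1/2})_{i>j},\qquad \bM=\bD\bG_2\bG_1^\dagger.
\]
Multiplying $\bv\tp\bG=\mb0$ by $\bG_1^\dagger$ gives $\bv_1\tp=-(\bD^{-1}\bv_2)\tp\bM$. Thus $\mathcal N(\tau)$ holds whenever $\|\bM\|^2\le\tau$.

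Let $\bx\in\mathbb{R}^j$ be Gaussian and independent of $\bG$. Given $\bG$, its coordinate $g$ along a leading right singular vector of $\bM$ is Gaussian, and $\|\bM\bx\|\ge\|\bM\|\,|g|$. By (\ref{eq:tail}),
\begin{equation}\label{eq:lower}
\PP(\|\bM\bx\|^2>\tau d)\ge(\pi d)^{-1/2}e^{-d/2}\,\PP(\|\bM\|^2>\tau).
\end{equation}

The distribution of $\|\bM\bx\|$ is explicit. Let $\mb{r}$ be the component of the first row of $\bG_1$ orthogonal to its other $j-1$ rows. Given those rows, $\mb{r}$ is a Gaussian vector in a space of dimension $d$. The vector $\mb{r}/\|\mb{r}\|^2$ lies in the row space of $\bG_1$ and is mapped by $\bG_1$ to $\mb{e}_1$, so $\|\bG_1^\dagger\mb{e}_1\|=1/\|\mb{r}\|$. By rotation invariance, for each fixed $\bx$ the norm $\|\bG_1^\dagger\bx\|$ is distributed as $\|\bx\|/\|\mb{r}\|$. Given $\bx$ and $\bG_1$, the vector $\bG_2\bG_1^\dagger\bx$ is $\|\bG_1^\dagger\bx\|$ times a Gaussian vector $\by\in\mathbb{R}^{n-j}$. Hence
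\[
\|\bM\bx\|\ \text{ is distributed as }\ \frac{\|\bx\|\,\|\bD\by\|}{\|\mb{r}\|},
\qquad\text{with }\bx,\ \by,\ \|\mb{r}\|\text{ independent}.
\]

We have $j+d-2\le l$, $\|\bD\|_F^2=(k-j)/l+1\le2$ and $\|\bD\|^2=1/l$. So (\ref{eq:moment}) gives $\EE\|\bx\|^d\le l^{d/2}$ and $\EE\|\bD\by\|^d\le3^{d/2}$. Applying (\ref{eq:ball}) conditionally on $\bx$ and $\by$, we get
\begin{equation}\label{eq:upper}
\PP(\|\bM\bx\|^2>\tau d)
=\PP\Big(\|\mb{r}\|<\frac{\|\bx\|\,\|\bD\by\|}{\sqrt{\tau d}}\Big)
\le(\pi d)^{-1/2}\Big(\frac{3el}{\tau d^2}\Big)^{d/2}.
\end{equation}
Comparing (\ref{eq:lower}) with (\ref{eq:upper}) yields
\[
\PP(\|\bM\|^2>\tau)\le\Big(\frac38\Big)^{d/2}\Big(\frac e{d\theta}\Big)^d\le\psi(\theta).
\]
The last step holds because $2\pi d\,(3/8)^d$ equals $81\pi/256<1$ at $d=3$ and decreases afterwards.
\end{proof}

We can now prove a stronger form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:strong}
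Suppose $s\ge1$ and $\theta>0$. With probability at least $1-\psi(\theta)$,
\begin{equation}\label{eq:strong}
\|\bQ\bQ\tp\bA-\bA\|^2\le
\max\Big\{\big(8l^2\theta^2\rho_{j+1}^2+1\big)\sigma_{j+1}^2,\
\big(8l(n-k)\theta^2\rho_{k+1}^2+1\big)\sigma_{k+1}^2\Big\}.
\end{equation}
In particular, Theorem~\ref{thm:main} holds for $s\ge1$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:det} and~\ref{prop:prob}. Since $k+1\le l$, (\ref{eq:mono}) shows that the maximum in (\ref{eq:det}) is attained at $i=j+1$ or $i=k+1$. This is (\ref{eq:strong}). For $\theta=\beta\gamma$, its right-hand side is at most the square of the right-hand side of (\ref{eq:main}), and $\psi(\beta\gamma)=\gamma^{-d}\psi(\beta)<\phi$.
\end{proof}

\begin{remark}
The update rule was used only to obtain $0\le\alpha_c\le\sigma_l^2/2$. So (\ref{eq:strong}) holds on one event for all $p$ and all shifts in this interval. In particular, $p$ may be chosen by a stopping test during the run.
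\end{remark}

\section{Comparison with the Existing Analysis}\label{sec:comp}

The proof in \cite{fyxt} relies on the following published estimates \cite[Lemmas~2.6 and~2.7]{rst}, which come from \cite{gvn} and \cite{cd}, respectively.
\begin{itemize}
\item[(i)] A Gaussian matrix with at most $N$ rows and at most $N$ columns has norm at most $\sqrt{2N}\gamma$, except with probability at most $\eta_N(\gamma)$.
\item[(ii)] The $j$-th singular value of a $j\times l$ Gaussian matrix is at least $1/(\sqrt l\beta)$, except with probability at most $\psi(\beta)$.
\end{itemize}
The shortest route to Theorem~\ref{thm:main} that we can assemble from the literature replaces the block computation of \cite{fyxt} with a structural bound for polynomial filters, in the manner of \cite{hmt,tw}, and then applies (i) and (ii). It still rests on a matrix inequality and two theorems of random matrix theory. Section~\ref{sec:proof} uses none of the three.

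The null vector argument is also short when (i) and (ii) are taken for granted, because Lemma~\ref{lem:gauss} and Proposition~\ref{prop:prob} can then be skipped. Split $\bv$ and the rows of $\bG$ into three blocks, after the indices $j$ and $k$. With probability at least $1-\phi$, every $\bv$ with $\bv\tp\bG=\mb0$ satisfies
\begin{equation}\label{eq:classical}
\frac{\|\bv_1\|}{\sqrt l\beta}\le\|\bv_1\tp\bG_1\|
=\|\bv_2\tp\bG_2+\bv_3\tp\bG_3\|
\le\sqrt{2l}\,\gamma\|\bv_2\|+\sqrt{2(n-k)}\,\gamma\|\bv_3\|.
\end{equation}
Squaring gives property $\mathcal N(4l\beta^2\gamma^2)$, for every $s\ge0$. For $s\ge1$, Propositions~\ref{prop:shift} and~\ref{prop:det} then give (\ref{eq:main}) at once.

\section{Conclusions}\label{sec:con}

The error bound for the randomized SVD with dynamic shifts follows from one inequality on the null space of the Gaussian matrix, and this inequality follows from testing one random vector. The proof is elementary, is uniform in the shifts, and improves both the bound and its probability. It would be interesting to see whether it also shortens the analysis of the shifted tensor algorithms in \cite{che}.

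\appendix

\section{The case without oversampling}\label{sec:app}

This appendix extends Theorem~\ref{thm:main} to $s=0$ and is not used elsewhere. Now (\ref{eq:mono}) is unavailable for $a=k+1$. We show that it nearly holds unless the error is already small.

\begin{proposition}\label{prop:zero}
Suppose $s=0$ and $\|\bQ\bQ\tp\bA-\bA\|^2>4\sigma_k^2+\sigma_{k+1}^2$. Then $\rho_i^2\le2\rho_{k+1}^2$ for all $i>k$.
\end{proposition}

\begin{proof}
Put $\mu=\sigma_{k+1}^2$. The claim is trivial if $\mu=0$, so let $\mu>0$ and define
\[
a_c=\max\{\alpha_c,\mu/2\},\qquad h_c=2a_c-\alpha_c=\max\{\alpha_c,\mu-\alpha_c\}.
\]
Write $\bx^+$ for the projection of $\bx$ onto the span of $\mb{u}_1,\dots,\mb{u}_k$, and $\bx^-=\bx-\bx^+$. Then $\|(\bB_c\bx)^-\|\le h_c\|\bx^-\|$. Proposition~\ref{prop:shift} gives $h_c\le\sigma_k^2-\alpha_c$. Hence $\sigma_i^2-\alpha_c\ge t_ih_c$ for $i\le k$, where $t_i=\sigma_i^2/\sigma_k^2\ge1$.

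Let $\bz$ be the vector in the proof of Proposition~\ref{prop:det}. By hypothesis, $\sum_{i\le k}t_iz_i^2>4$. For $1\le c<p$, the vector $\mb{q}=\prod_{b=c+1}^p(\bB_b/h_b)\,\bz$ is orthogonal to $\range(\bQ_c)$. It satisfies $\|\mb{q}^-\|\le1$ and, by Jensen's inequality,
\[
\|\mb{q}^+\|\ge\bz\tp\mb{q}^+\ge\sum_{i\le k}t_i^{\,p-c}z_i^2\ge4^{p-c}.
\]
Choose a unit vector $\bx\in\range(\bQ_{c-1})$ for which $\by=\bB_c\bx$ has $\by^+\in\mathbb{R}\mb{q}^+$. This imposes $k-1$ linear conditions on a space of dimension $k$. Since $\by\in\range(\bQ_c)$ is orthogonal to $\mb{q}$, we have $\|\by^+\|\,\|\mb{q}^+\|\le\|\by^-\|\le h_c$. Using $h_c\le2a_c$, we obtain
\[
\sigma_l(\bB_c\bQ_{c-1})\le\|\by\|\le h_c\sqrt{1+16^{c-p}}\le h_c+16^{c-p}a_c.
\]

The update rule now gives $a_{c+1}\le(1+16^{c-p}/2)\,a_c$, so $a_c/a_{c+1}\ge1-16^{c-p}/2$. Recall that $\prod_b(1-\delta_b)\ge1-\sum_b\delta_b$ for $\delta_b\in[0,1]$. Thus $a_1/a_c\ge1-16^{c-p}/30$ for all $c\le p$. As $a_1=\mu/2$,
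\[
\frac{f(\mu)}{h_1\cdots h_p}=\prod_{c=1}^p\Big(\frac{2a_1}{a_c}-1\Big)
\ge1-\sum_{c=1}^p\frac{16^{c-p}}{15}\ge\frac{209}{225}>\frac1{\sqrt2}.
\]
The claim follows, because $|f(\sigma_i^2)|\le h_1\cdots h_p$ for $i>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $s=0$]
By (\ref{eq:classical}), $\bG$ has property $\mathcal N(4l\beta^2\gamma^2)$ with probability at least $1-\phi$. Assume that it does. If the squared error is at most $4\sigma_k^2+\sigma_{k+1}^2$, then (\ref{eq:main}) holds because $\sigma_k\le\sigma_{j+1}$. Otherwise, Proposition~\ref{prop:zero} gives $\rho_i^2\le2\rho_{k+1}^2$ for $i>k$, and (\ref{eq:mono}) gives $\rho_i^2\le\rho_{j+1}^2$ for $j<i\le k$. Substituting these into (\ref{eq:det}) yields (\ref{eq:strong}) with $\theta=\beta\gamma$, and hence (\ref{eq:main}).
\end{proof}

\end{document}
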